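\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\calU}{\mathcal U}
\newcommand{\calP}{\mathcal P}
\newcommand{\calB}{\mathcal B}
\newcommand{\calG}{\mathcal G}
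\newcommand{\calZ}{\mathcal Z}
\newcommand{\kseq}{\kappa_{\rm seq}}
\newcommand{\kact}{\kappa_{\rm act}}
\newcommand{\kfull}{\kappa_{\rm full}}
\newcommand{\Vsep}{V_{\rm sep}}
\newcommand{\Vjoint}{V_{\rm joint}}
\newcommand{\pin}{\mathrm{in}}
\newcommand{\pout}{\mathrm{out}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\title{Algebraic and Uncomputable Reserve Thresholds\\ at Singular Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A gate that weakens a protection constraint can let blocks cooperate although only one moves at a time. Wang placed the peak reserve needed for this between the squared distances to block activation and to full collapse of the gate. We determine which numbers occur as the exact threshold when the gate is a matrix polynomial in $k$ coordinates, the data are rational, and all continuous protected stages are admissible. For $k=1$ the threshold is computable, and its finite values are the positive algebraic numbers with no smaller positive conjugate. For $k=2$ its finite values are the positive algebraic numbers. It is nevertheless undecidable whether it equals Wang's lower bound or Wang's upper bound, even for two blocks and a quadratic gate. For $k\ge3$ its finite values are the positive reals that can be computably approximated from above. Two blocks and an affine gate realize each of them, including the uncomputable ones.

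Our three-coordinate examples keep their threshold under a protection tolerance $\tau>0$. Above it, a sufficiently small nonzero response takes a number of stages bounded independently of $\tau$. Below it, such a response takes $\Theta(1/\tau)$ stages, the order already achieved without moving the gate.
\end{abstract}

\section{Introduction}\label{sec:intro}
Two blocks may preserve a readout together while neither can move alone. An executor that changes one block at a time must then weaken the constraint before writing and restore it afterwards. Wang~\cite[Section~4.3]{wang} describes this situation by a gate $t\in\R^k$ acting on the residual of a block write $u=(u_0,\ldots,u_m)$:
\begin{equation}\label{eq:protection}
 p(t,u)=\Phi(t)\,(B_0u_0+\cdots+B_mu_m)=0 .
\end{equation}
A stage moves either the gate or one block. The reserve must cover the largest value of $\|t\|^2+\|u\|^2$ along the way. Let $\kseq$ be the infimum of the reserves with which the executor can return the gate to zero having produced a response that requires cooperation. If such responses exist synchronously, then \cite[Theorem~4.12]{wang} gives
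\begin{equation}\label{eq:sandwich}
 \kact\le\kseq\le\kfull .
\end{equation}
The lower bound is the squared distance to the gates at which a single block can create a new residual. The upper bound is the squared distance to the gates that annihilate every residual. Above $\kfull$, at most $m+3$ stages are needed.

For rational polynomial data both bounds are squared distances to semialgebraic sets, so both can be computed. They can also be far apart. It is natural to look for a third set whose distance gives $\kseq$. Theorem~\ref{thm:one} finds this set for one gate coordinate. With two coordinates, no algorithm can separate the systems with $\kseq=\kact$ from those with $\kseq=\kfull$ (Theorem~\ref{thm:planar}). With three, the threshold of a single system can be an uncomputable number (Theorem~\ref{thm:three}).

\paragraph{From local activation to transported residuals.}
The gate can travel while the residual is nonzero, provided that the residual stays in its kernel. The residual then serves as memory. On a line the singular gates are isolated and nothing can be carried between them. In the plane a residual travels along curves, and every execution can be retracted toward one of finitely many critical levels (Theorem~\ref{thm:two}). A third coordinate can be forced to equal the ratio of two stored numbers, so the outcome of a computation is charged to the reserve. Table~\ref{tab:main} lists the resulting classification. For instance, the threshold $2-\sqrt2$ occurs with one gate coordinate, $2+\sqrt2$ needs two, and $\pi$ needs three.

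\begin{table}[ht]
\centering\small
\caption{The sequential threshold for rational polynomial gates and continuous stages.}\label{tab:main}
\begin{tabularx}{\linewidth}{@{}lYY@{}}
\toprule
Gate & Set of finite thresholds & Computation from the data\\
\midrule
$k=1$ & Positive algebraic numbers with no smaller positive conjugate & Given by a rank test\\
$k=2$ & Positive algebraic numbers & Finitely many candidates can be listed, and the choice among them is undecidable\\
$k\ge3$ & Positive reals computably approximable from above & Can be impossible for one fixed system\\
\bottomrule
\end{tabularx}
\end{table}

If \eqref{eq:protection} is relaxed to $\|p\|\le\tau$, alternating small writes reach every jointly protected endpoint in $O(1/\tau)$ stages. In our three-coordinate systems, every $N$-stage execution with reserve $b<\kseq$ has a response $D$ satisfying
\begin{equation}\label{eq:intro-tolerance}
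 |D|\le C_b\,N\tau .
\end{equation}
Below the threshold the gate therefore saves at most a constant factor. Above it the gate removes the dependence on $\tau$ for small responses.

\paragraph{Mathematical connections.}
The model and the bounds \eqref{eq:sandwich} are from \cite{wang}, which is the closest earlier work. Reachability is known to be undecidable for linear systems whose control set is a finite union of affine subspaces \cite{fijalkow}, and for constant-rate multi-mode systems with nonconvex safety sets \cite{krishna}. Vendittelli, Laumond and Mishra decide a manipulation problem with alternating modes by combining cell decomposition with local controllability \cite{vendittelli}. For matrix groups the stabilizer and zero-in-the-corner problems are undecidable \cite{breuillard,carvalho}. These works concern decidability in other models. Here we find the exact set of thresholds in every gate dimension, and the lower bound \eqref{eq:intro-tolerance} has the best possible order.

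Reachability that is stable under small perturbations is decidable for broad classes of bounded systems \cite{asarin,blanc}, while robust simulation of machines is possible on unbounded domains \cite{graca}. Our executions are bounded and positive tolerance makes their endpoints easy to describe. The uncomputable threshold persists in the number of stages.

Three ingredients are borrowed. Diophantine equations were encoded in matrix products in \cite{bell}. Storing counters in exponents is standard \cite{henzinger,lefaucheux}. That backward steps of a deterministic machine do not change its outcome goes back to Post \cite{post}.

\paragraph{Notation.}
All spaces are finite-dimensional and Euclidean, $\N=\{0,1,\ldots\}$, $[x]_+=\max\{x,0\}$ and $\inf\varnothing=+\infty$. A real number is \emph{right-c.e.} if the set of larger rationals is computably enumerable. Equivalently, it is the limit of a computable nonincreasing sequence of rationals. We fix a computably enumerable, undecidable set $\mathsf W$ of positive integers. We use effective quantifier elimination over $\R$ and cylindrical algebraic decomposition as presented in \cite{bpr}.

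\section{Gate systems and the sequential threshold}\label{sec:model}
\begin{definition}[Gate system]\label{def:system}
A \emph{gate system} with $k$ gate coordinates consists of a coordinate space $\calU=\calU_0\oplus\cdots\oplus\calU_m$, a residual matrix $B=[B_0\ \cdots\ B_m]:\calU\to\calP$, a response matrix $H$ on $\calU$, and a possibly rectangular matrix polynomial $\Phi(t)$ on $\calP$, with $t\in\R^k$. We require $\Phi(0)$ to be injective on $\Ran B$. Put $p(t,u)=\Phi(t)Bu$ and
\[
 \Vjoint=H(\ker B),\qquad
 \Vsep=H\{u\in\ker B:\ B_iu_i\in\Ran B_0\text{ for all }i\}.
\]
The system is \emph{rational} if all entries and coefficients are rational, and \emph{affine} if $\deg\Phi\le1$. It has \emph{two blocks} if $m=2$ and $\calU_0=\{0\}$.
\end{definition}
Block $0$ is the old channel of \cite{wang}, where $B_0$ is called $C$. We have placed the initial gate at the origin. For $m\le1$ the two response spaces coincide, so cooperation needs at least two new blocks.

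\begin{definition}[Protocol and threshold]\label{def:protocol}
A \emph{stage} is a continuous path in $\R^k\times\calU$ along which only $t$, or only one $u_i$, varies. A \emph{protocol} is a finite concatenation of stages from $(0,0)$ to a point $(0,u)$ with $Bu=0$. Its \emph{response} is $Hu$, and it is \emph{cooperative} if $Hu\notin\Vsep$. It has \emph{tolerance} $\tau$ if $\|p\|\le\tau$ throughout, and it is \emph{exact} if $p=0$ throughout. Its \emph{peak} is the maximum of $\|t\|^2+\|u\|^2$ and its \emph{gate peak} is the maximum of $\|t\|^2$. The \emph{threshold} $\kseq$ is the infimum of the peaks of exact cooperative protocols.
\end{definition}
The numbers $\kact$ and $\kfull$ in \eqref{eq:sandwich} are the squared distances from the origin to
\[
\begin{aligned}
 \Sigma_{\rm act}&=\{t:\ \Phi(t)B_iu_i=0\text{ and }B_iu_i\notin\Ran B_0\text{ for some }i,u_i\},\\
 \Sigma_{\rm full}&=\{t:\ \Phi(t)B=0\}.
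\end{aligned}
\]
Since all continuous stages are allowed, the admissibility hypotheses of \cite[Theorem~4.12]{wang} hold. Thus \eqref{eq:sandwich} is valid whenever $\Vjoint\ne\Vsep$.

\begin{lemma}[Small writes and alternating writes]\label{lem:basic}
In every gate system the following statements hold.
\begin{enumerate}[(i)]
\item $\kseq$ is the infimum of the gate peaks of exact cooperative protocols, and $\kseq>0$.
\item Each $u\in\ker B$ is the endpoint of a protocol with $t\equiv0$, peak $\|u\|^2$, tolerance $\tau$ and $O(1/\tau)$ stages as $\tau\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying the write path by $\varepsilon>0$ preserves exactness and cooperation, and the peak tends to the gate peak as $\varepsilon\downarrow0$. Near the origin $\Phi(t)$ remains injective on $\Ran B$. An exact protocol with small gate peak therefore has $Bu=0$ throughout. Each of its increments lies in some $\ker B_i$, so its response lies in $\Vsep$.

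For (ii), perform $n$ rounds, each adding $u_0/n,\ldots,u_m/n$ along straight segments. The residual vanishes after each round. Within a round, $\|p\|\le n^{-1}\sum_i\|\Phi(0)B_iu_i\|$.
\end{proof}

\begin{proposition}[Approximation from above]\label{prop:ce}
A finite threshold of a rational gate system is right-c.e. For a rational affine system, the infimum $\kappa^{(N)}$ of the peaks of exact cooperative protocols with at most $N$ stages is algebraic or infinite, and can be computed from $N$.
\end{proposition}
\begin{proof}
Let $b$ be rational and suppose an exact cooperative protocol has gate peak below $b$. By linearity its write stages can be made straight. A gate stage at a fixed write $u$ runs in the semialgebraic set $\{t:\|t\|^2<b,\ p(t,u)=0\}$. Two points in one connected component of a semialgebraic set are joined in it by a semialgebraic path \cite[Sections~2.4--2.5]{bcr}. Hence the protocol can be taken semialgebraic.

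Fix $n$. Consider protocols with at most $n$ stages whose graph is described by at most $n$ real polynomials of degree at most $n$. The existence of one that is exact and cooperative with gate peak below $b$ is a first-order sentence with rational coefficients, and is decidable. Running over $n$ and $b$ enumerates the rationals above $\kseq$.

For an affine system the gate stages can also be made straight, and convexity shows that the peak does not increase. A protocol is then given by the endpoints of its stages. Quantifier elimination computes $\kappa^{(N)}$.
\end{proof}

\begin{example}[A scalar gate factor]\label{ex:scalar}
Take two scalar blocks with $Bu=u_1-u_2$ and $Hu=u_1$. Let $\Phi=\phi$ be a scalar polynomial with $\phi(0)\ne0$. Then $\Sigma_{\rm act}=\Sigma_{\rm full}=\phi^{-1}(0)$, so $\kseq=\dist(0,\phi^{-1}(0))^2$.
\end{example}

\section{Algebraic thresholds on the line and in the plane}\label{sec:low}
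For a gate system put
\[
 K(t)=\ker\big(\Phi(t)B\big),\qquad
 U(t)=\bigoplus_i\big(K(t)\cap\calU_i\big),\qquad
 S=\{t:K(t)\ne\ker B\}.
\]
The singular set $S$ is cut out by minors of $\Phi(t)B$ and does not contain the origin. It is therefore a proper algebraic subset of $\R^k$.

After deleting constant gate stages, we view an exact protocol as a sequence of \emph{stops} separated by nonconstant gate stages. A stop consists of the write stages, possibly none, performed at one gate $t$. Its net write lies in $U(t)$. Conversely, starting from any $u\in K(t)$, every vector of $U(t)$ can be added at $t$ exactly, one block at a time.

\subsection{One gate coordinate}
\begin{theorem}[Exact threshold for a scalar gate parameter]\label{thm:one}
For a gate system with $k=1$,
\begin{equation}\label{eq:one}
 \boxed{\kseq=\inf\{t^2:\ H\big(U(t)\cap\ker B\big)\not\subseteq\Vsep\}.}
\end{equation}
At every larger reserve, $m+3$ stages suffice. For rational systems the threshold can be computed, and its finite values are exactly the positive algebraic numbers with no smaller positive conjugate.
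\end{theorem}
\begin{proof}
The set $S$ is finite. A nonconstant gate stage therefore passes through a point outside $S$, which forces $Bu=0$. The net write of a stop at $t$ thus lies in $U(t)\cap\ker B$. In a cooperative protocol at least one of these net writes has response outside $\Vsep$. Conversely, at a gate satisfying the condition in \eqref{eq:one}, a witness can be written in $m+1$ stages between an outward and a return gate stage. Lemma~\ref{lem:basic}(i) gives \eqref{eq:one}.

For $t\notin S$ we have $U(t)=\bigoplus_i\ker B_i$, so only points of $S$ qualify. Assume the system is rational. Let $A(t)$ stack $\bigoplus_i\Phi(t)B_i$ and $B$, and let $H'$ be a rational matrix with kernel $H^{-1}(\Vsep)$. The condition in \eqref{eq:one} says that appending the rows of $H'$ increases $\rank A(t)$. It can be tested at each of the algebraic points of $S$, and it is invariant under algebraic conjugation. Suppose $\kseq=t_0^2$ with $t_0$ qualifying, and let $\kappa'>0$ be a conjugate of $\kseq$. Some conjugate $t'$ of $t_0$ satisfies $t'^2=\kappa'$. It is real and qualifies, so $\kseq\le\kappa'$.

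Finally, let $\kappa>0$ be algebraic with minimal polynomial $\mu$ and no smaller positive conjugate. Example~\ref{ex:scalar} with $\phi(t)=\mu(t^2)$ has threshold $\kappa$.
\end{proof}

\subsection{Two gate coordinates and retraction along singular arcs}
In the plane a nonzero residual can travel along $S$. The next proof shows that the writes made far out on an arc can be reassembled from writes made closer to the origin.

\begin{theorem}[Finitely many candidate thresholds]\label{thm:two}
From a rational gate system with $k=2$ one can compute a finite set $\calB$ of real algebraic numbers such that $\kseq\in\calB\cup\{+\infty\}$. Every positive algebraic number is the threshold of such a system.
\end{theorem}
\begin{proof}
A cylindrical algebraic decomposition partitions $S$ into finitely many points and arcs. Each arc is the graph of an analytic function over an open interval of a coordinate axis. For an arc $\Gamma$ put
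\[
 K_\Gamma=\bigcap_{t\in\Gamma}K(t),\qquad L_\Gamma(t)=U(t)\cap K_\Gamma .
\]
By analyticity, $K_\Gamma$ is unchanged when $\Gamma$ is replaced by a subarc with more than one point. After cutting the arcs at finitely many points, we may therefore assume that on each arc
\begin{enumerate}[(a)]
\item no point lies in the closure of another piece, so that $\Gamma$ is open in $S$;
\item $\|t\|^2$ is constant or strictly monotone;
\item $\dim L_\Gamma(t)$ is constant.
\end{enumerate}
The cut points are algebraic and are found by quantifier elimination. By (c), $L_\Gamma(t)$ is the kernel of an analytic matrix of constant rank, so its orthogonal projector is analytic along $\Gamma$. A linear form that vanishes on $L_\Gamma(t)$ along a subarc then does so along all of $\Gamma$. Hence, for every subarc $\Gamma'$ with more than one point,
\begin{equation}\label{eq:span}
 \sum_{t\in\Gamma'}L_\Gamma(t)=\sum_{t\in\Gamma}L_\Gamma(t).
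\end{equation}
We also have the following property.
\begin{equation}\label{eq:carry}
 \text{If a nonconstant exact gate stage at the write $u$ meets $\Gamma$, then $u\in K_\Gamma$.}
\end{equation}
This is clear if $Bu=0$. Otherwise the stage stays in $S$. By (a) it covers a subarc of $\Gamma$ with more than one point, and analyticity applies.

Let $\calB$ consist of $0$ and the infima of $\|t\|^2$ on the pieces of $S$. Consider an exact cooperative protocol with gate peak $b$, and let $\beta$ be the largest element of $\calB\cap[0,b]$. We claim that $\kseq\le\beta$. Since $\calB$ is finite, this claim and Lemma~\ref{lem:basic}(i) prove the first assertion.

We may assume $\beta<b$. Fix $c\in(\beta,b)$. A point $t\in S$ with $c\le\|t\|^2\le b$ lies on a piece where the infimum of $\|t\|^2$ is at most $\beta$. By (b) this piece is an arc with exactly one point at level $c$. Call that point $\rho(t)$. For $t\in S$ with $\|t\|^2\le c$ put $\rho(t)=t$. By (a), $\rho$ is continuous on $S\cap\{\|t\|^2\le b\}$. Put $\rho(t)=0$ for $t\notin S$. We move each stop from $t$ to $\rho(t)$ and keep its arrival and departure writes.

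A gate stage with $Bu=0$ is replaced by the straight segment between the new stops. A gate stage with $Bu\ne0$ lies in $S$ and is replaced by its image under $\rho$. Since $\rho$ moves points only within their arcs, this image is exact by \eqref{eq:carry}.

A stop with $\rho(t)=t$ is unchanged. At a stop with $t\notin S$ the residual vanishes throughout, so the same writes are exact at the origin. Any other stop lies on an arc $\Gamma$ and is preceded and followed by nonconstant gate stages. By \eqref{eq:carry} its arrival and departure writes lie in $K_\Gamma$, so its net write lies in $L_\Gamma(t)$. By \eqref{eq:span} this net write is a finite sum of vectors $v_l\in L_\Gamma(t_l)$, where each $t_l$ belongs to the subarc $\Gamma\cap\{\|t\|^2\le c\}$. Travel along that subarc, add $v_l$ at $t_l$ block by block, and return to $\rho(t)$. The write lies in $K_\Gamma$ whenever the gate moves, so these stages are exact.

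The new protocol has the same endpoint and gate peak at most $c$. Letting $c\downarrow\beta$ proves the claim.

For the second assertion let $\kappa>0$ be algebraic. Choose rationals $x<\kappa<x'$ such that $[x,x']$ contains no other conjugate of $\kappa$. Every real embedding of the field $\Q\big(\kappa,\sqrt{(\kappa-x)(x'-\kappa)}\big)$ fixes $\kappa$. Take a primitive element $\xi$ of this field, scaled by a rational number so that $\xi^2<\kappa$. Let $\mu$ be its minimal polynomial and write $\kappa=h(\xi)$ with $h$ a rational polynomial. Then $h$ equals $\kappa$ at every real root of $\mu$. The real zero set of
\[
 \phi(t)=\mu(t_1)^2+\big(\|t\|^2-h(t_1)\big)^2,\qquad t=(t_1,t_2),
\]
is therefore a nonempty subset of the circle $\|t\|^2=\kappa$. Apply Example~\ref{ex:scalar}.
\end{proof}

\section{Guarded networks and their affine gates}\label{sec:network}
Both lower bounds use one construction. It places the vertices of a graph on a circle and lets the gate carry a residual along the chords.

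\begin{definition}[Guarded network, run and potential]\label{def:network}
A \emph{guarded network} consists of a space $X=\R^d$, a nonzero rational linear form $\psi$ on $X$, and a finite directed multigraph with distinct \emph{terminals} $\iota,\omega$ joined by a directed path from $\iota$ to $\omega$. Each edge $e$ has a matrix $g_e\in GL_d(\Q)$ and a \emph{guard} $G_e(s)=M_e+sN_e$. Here $M_e,N_e$ are rational matrices with $d$ columns, and $\rank G_e(s)$ is independent of $s\in\R$. An unguarded edge has $G_e=0$. For $\sigma\ge0$ put
\[
 Q_e(\sigma)=\bigcup_{|s|\le\sigma}\ker G_e(s).
\]
A \emph{$\sigma$-run} is a directed walk $e_1,\ldots,e_n$ from $\iota$ to $\omega$ with vectors $v_0,\ldots,v_n$ such that $v_{l-1}\in Q_{e_l}(\sigma)$ and $v_l=g_{e_l}v_{l-1}$. A \emph{$\sigma$-potential} assigns to each vertex $a$ a globally Lipschitz function $f_a:X\to\R$ such that $f_a(0)=0$, $f_\iota=\psi$, $f_\omega=0$ and
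\begin{equation}\label{eq:potential}
 f_{a'}(g_ev)=f_a(v)\qquad\text{for every edge }e:a\to a'\text{ and every }v\in Q_e(\sigma).
\end{equation}
\end{definition}

\subsection{Chords, registers and two blocks}\label{sec:construction}
First replace each edge by a directed path of four edges. The second receives the original matrix and guard. The others are unguarded and carry the identity. Runs extend to the new network. So do potentials: for an original edge $a\to a'$, use $f_a$ before the second edge and $f_{a'}$ after it. From now on the underlying graph is simple and bipartite, and no two guarded edges share a vertex.

Fix a rational $r>0$. Give each vertex $a$ a rational \emph{site} $\zeta_a$ on the circle of radius $r$ in $\R^2$, with no two sites equal or antipodal. Let $J$ consist of the edges and two \emph{ports}, $\pin$ attached to $\iota$ and $\pout$ attached to $\omega$. Write $J(a)$ for the edges and ports attached to $a$. To an edge assign the line through the sites of its ends. To a port assign the tangent to the circle at the site of its terminal. Let $\ell_j$ be the rational affine function that vanishes on the line of $j$ and satisfies $\ell_j(0)=1$. The geometry of the circle gives
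\begin{equation}\label{eq:incidence}
 \ell_j(\zeta_a)=0\iff j\in J(a),\qquad
 \text{and distinct lines from $J(a)$ meet only at $\zeta_a$.}
\end{equation}

The residual space is $\calP=X^J$. We call the components $w_j$ of a residual its \emph{registers}. With $t=(\zeta,s)\in\R^2\times\R$, define
\begin{equation}\label{eq:gate}
 \boxed{\Phi(\zeta,s)w=\Big(\big(\ell_j(\zeta)\,w_j\big)_{j\in J},\ \big(G_e(s)\,w_e\big)_{e}\Big).}
\end{equation}
This gate is affine and $\Phi(0)$ is injective. If all guards are constant we omit $s$, so that $k=2$.

Put $g_{a,j}=g_j$ if $j$ is an edge entering $a$, and $g_{a,j}=I$ for every other $j\in J(a)$. Define the \emph{charge} at $a$ and the local write space by
\[
 \ch_a(w)=\sum_{j\in J(a)}g_{a,j}w_j,\qquad
 Y_a=\{w\in\calP:\ w\text{ is supported on }J(a),\ \ch_a(w)=0\}.
\]
Color the vertices properly with $1$ and $2$. Block $i$ is the direct sum of the spaces $Y_a$ of color $i$ and the port registers whose terminal has the other color. Choose rational bases of the summands as coordinates, and let $B_i$ be the inclusion in $\calP$. A write is thus a tuple $u=((u_a)_a,u_\pin,u_\pout)$, and $Bu$ is the sum of its entries in $\calP$. The response is $Hu=\psi(u_\pin)$.

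The summands of one block have disjoint supports. Both $B_i$ are injective and $\Vsep=\{0\}$. A nonzero element of $Y_a$ has at least two nonzero registers, since each $g_{a,j}$ is invertible. By \eqref{eq:incidence}, for an increment $\Delta u$ within one block,
\begin{equation}\label{eq:local}
 \Phi(\zeta,s)B\Delta u=0\ \text{ and }\ \Delta u_a\ne0\quad\Longrightarrow\quad\zeta=\zeta_a .
\end{equation}

\begin{lemma}[Execution of a run]\label{lem:run}
In this gate system $\Vjoint=\R$. A $\sigma$-run starting with $v_0$ gives an exact protocol with response $\psi(v_0)$ and gate peak at most $r^2+\sigma^2$.
\end{lemma}
\begin{proof}
Let $a_0,\ldots,a_n$ be the vertices of the run. For each guarded $e_l$ choose a value of $s$ in $[-\sigma,\sigma]$ with $G_{e_l}(s)v_{l-1}=0$, and give this value to both $s_{l-1}$ and $s_l$. Guarded edges are not consecutive, so the choices are consistent. Set the remaining $s_l$ to zero.

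Move the gate along straight segments through the points $(\zeta_{a_l},s_l)$. At $a_0$ write $v_0$ into the input port, then transfer it to the register $e_1$ by a write in $Y_\iota$. At $a_l$, for $0<l<n$, subtract $v_{l-1}$ from the register $e_l$ while adding $v_l$ to $e_{l+1}$. This increment has charge $-g_{e_l}v_{l-1}+v_l=0$, so it lies in $Y_{a_l}$. At $a_n$ transfer to the output port in the same way, erase that port, and return the gate to zero. Perform all writes along straight segments. At every moment each nonzero register has $\ell_j(\zeta)=0$ and satisfies its guard. The protocol is therefore exact.

If the guards are ignored, the same increments along any directed path from $\iota$ to $\omega$ sum to a vector of $\ker B$ with response $\psi(v_0)$, for arbitrary $v_0$. Hence $\Vjoint=\R$.
\end{proof}

\subsection{Potentials and protection tolerance}
A general protocol may run edges backwards, split a vector between registers, and use the tolerance to alter registers whose lines are far from the gate. One Lipschitz function controls all of these moves.

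\begin{theorem}[Response per stage under a potential]\label{thm:potential}
Suppose the network has a $\sigma$-potential and $b<r^2+\sigma^2$. There is a constant $C$ such that, for every $\tau\ge0$, every protocol with $N$ stages, tolerance $\tau$ and gate peak at most $b$ has a response $D$ with
\[
 \boxed{|D|\le CN\tau .}
\]
\end{theorem}
\begin{proof}
Define the Lipschitz functions
\[
 F(w)=\sum_a f_a\big(\ch_a(w)\big)-\sum_{e:a\to a'}f_a(w_e),\qquad E(u)=F(Bu)-Hu .
\]
Since $f_\iota=\psi$ is linear and $f_\omega=0$, the value $E(u)$ does not depend on $u_\pin$ or $u_\pout$. Along a protocol it starts at $0$ and ends at $-D$. Gate stages leave it fixed. It suffices to show that a write stage changes it by $O(\tau)$, with a constant depending only on the system, the potential and $b$.

Suppose first that $w$ is supported on $J(a)$ and that $w_e\in Q_e(\sigma)$ for all edges $e$. A neighbor of $a$ is joined to $a$ by exactly one edge. Its term in the first sum of $F$ equals the term of that edge in the second sum. This is immediate if the edge leaves the neighbor, and follows from \eqref{eq:potential} if it enters. All remaining terms, except the vertex term of $a$, vanish. Thus
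\begin{equation}\label{eq:star}
 F(w)=f_a\big(\ch_a(w)\big).
\end{equation}

Choose $\varepsilon\in(0,r)$ with $b\le(r-\varepsilon)^2+\sigma^2$. By \eqref{eq:incidence} we can also require that the closed $\varepsilon$-discs about the sites be disjoint, and that the disc about $\zeta_a$ meet no line outside $J(a)$. Consider a write stage at the gate $(\zeta,s)$ with increment $\Delta u$. Protection at its two ends gives $\|\Phi(\zeta,s)B\Delta u\|\le2\tau$. Because the summands of a block have disjoint supports,
\begin{equation}\label{eq:increment}
 |\ell_j(\zeta)|\,\|(\Delta u_a)_j\|\le2\tau\quad(j\in J(a)),\qquad
 |\ell_\pin(\zeta)|\,\|\Delta u_\pin\|\le2\tau .
\end{equation}
Let $\zeta$ lie outside the disc of $a$. By \eqref{eq:incidence} and compactness, all but at most one of the numbers $|\ell_j(\zeta)|$, $j\in J(a)$, exceed a fixed positive constant. The corresponding registers of $\Delta u_a$ are $O(\tau)$. The equation $\ch_a(\Delta u_a)=0$ bounds the remaining one. Hence $\Delta u_a=O(\tau)$. If $\zeta$ lies in no disc, this holds for every $a$, and $\Delta E=O(\tau)$.

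Now let $\zeta$ lie in the disc of $a$. Then $s^2\le b-(r-\varepsilon)^2\le\sigma^2$. Let $w$ be the residual at either end of the stage. Its registers outside $J(a)$ are $O(\tau)$. The guards have constant rank, so their pseudoinverses are bounded on $[-\sigma,\sigma]$. Each $w_e$ is therefore within $O(\tau)$ of $\ker G_e(s)$. It follows that $w$ is within $O(\tau)$ of a residual to which \eqref{eq:star} applies, and
\[
 F(w)=f_a\big(\ch_a(w)\big)+O(\tau).
\]
The increment $\Delta u_a$ has zero charge at $a$, and the increments at all other vertices are $O(\tau)$. Up to $O(\tau)$, the charge at $a$ changes only by the write to its port, if it has one. For $a=\iota$ this gives $\Delta F=\psi(\Delta u_\pin)+O(\tau)$. For $a\ne\iota$ it gives $\Delta F=O(\tau)$, using $f_\omega=0$ when $a=\omega$, and \eqref{eq:increment} gives $\Delta u_\pin=O(\tau)$. In both cases $\Delta E=O(\tau)$.
\end{proof}

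\begin{remark}[Weaker execution rules]\label{rem:weak}
The proof uses protection only at the ends of write stages and never bounds the size of a write. The estimate remains valid if the gate may jump and the writes are free of charge.
\end{remark}

\subsection{Exact protocols and closed walks}
Suppose all guards are constant. The \emph{configuration graph} has a vertex $(a,v)$ for each nonterminal $a$ and each $v\ne0$, and one \emph{root} representing all pairs whose first entry is a terminal. For each $e:a\to a'$ and each nonzero $v\in\ker G_e$, it has an undirected edge $(e,v)$ joining $(a,v)$ to $(a',g_ev)$. The subdivision in Section~\ref{sec:construction} subdivides these edges and attaches pendant paths. It does not affect the hypothesis of the next lemma.

\begin{lemma}[Return to the initial state]\label{lem:tree}
If the component of the root is a tree, every exact protocol ends at $u=0$.
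\end{lemma}
\begin{proof}
List the stages with a nonzero increment in some $u_a$. By \eqref{eq:local} each occurs at $\zeta_a$ and changes no other vertex write. Group the list into maximal consecutive \emph{visits} with the same vertex.

The edge registers depend only on the vertex writes. They are thus the same at the end of a visit to $a$ and at the start of the next visit, to $a'\ne a$. Protection at both sites shows that they vanish, except possibly on an edge $e$ joining $a$ and $a'$. If that register holds $v\ne0$, then $v\in\ker G_e$, and we say that $(e,v)$ is \emph{carried} from $a$ to $a'$. The edge registers vanish before the first visit and after the last.

A visit to a nonterminal $a$ preserves $\ch_a(w)$. Either nothing is carried in or out, or the incoming and outgoing pairs are edges of the configuration graph at the common vertex $(a,\ch_a(w))$. The carried pairs therefore form closed walks at the root. In a tree, each pair is carried equally often in both directions.

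During a visit to $a$, the component $(u_a)_e$ changes by the vector carried out along $e$ minus the vector carried in along $e$. These changes sum to zero. At the end every $u_a$ thus has zero edge components, and $\ch_a(u_a)=0$ forces its port component to vanish too. Finally $Bu=0$ gives $u_\pin=u_\pout=0$.
\end{proof}

\section{Undecidable choice between activation and full collapse}\label{sec:planar}
By the Davis--Putnam--Robinson--Matiyasevich theorem, $\mathsf W$ is the set of positive values taken by an integer polynomial at natural-number arguments \cite{davis}. Substituting sums of four squares gives $P\in\Z[z_1,\ldots,z_n]$, even in every variable, whose positive values on $\Z^n$ form $\mathsf W$.

\begin{theorem}[Undecidability for planar gates]\label{thm:planar}
Let $R>1$ be rational or $R=\infty$. There is a computable sequence of rational two-block gate systems with $k=2$, indexed by integers $\alpha\ge1$ and differing in one entry of $\Phi$, such that $\Vjoint\ne\Vsep$, $\kact=1$, $\kfull=R^2$ and
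\[
 \boxed{\kseq=\begin{cases}\kact,&\alpha\in\mathsf W,\\ \kfull,&\alpha\notin\mathsf W.\end{cases}}
\]
The gate has degree two for finite $R$ and is affine for $R=\infty$. If $\alpha\notin\mathsf W$, every exact protocol with peak below $R^2$ ends at $u=0$.
\end{theorem}
\begin{proof}
Let $X_0$ be the dual of the space of polynomials of degree at most $\deg P$, with coordinates dual to the monomials. Write $\delta_z\in X_0$ for evaluation at $z$. Transposing the unit shift in $z_i$ gives an invertible rational map $T_i$ with $T_i\delta_z=\delta_{z+\mathbf e_i}$. Choose $A_1,\ldots,A_n\in SL_2(\Z)$ that freely generate a free group. On $X=X_0\oplus\R^{2\times2}$ put
\[
 g_i(\xi,A)=(T_i\xi,A_iA),\qquad v_0=(\delta_0,I),\qquad\psi(\xi,A)=\xi(1).
\]
Take the path $\iota\to a\to a'\to\omega$ with identity matrices. Give its first and last edges constant guards with kernel $\R v_0$. Give the middle edge the guard $\xi(P)-\alpha\,\xi(1)=0$. Add unguarded loops $g_1,\ldots,g_n$ at $a$ and $g_1^{-1},\ldots,g_n^{-1}$ at $a'$. Form the gate system with $r=1$. Only the coefficient of $\xi(1)$ in the middle guard depends on $\alpha$.

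By \eqref{eq:local}, $\Sigma_{\rm act}$ consists of the two tangents and some of the sites. Hence $\kact=1$. A gate annihilating $Y_\iota$ must be $\zeta_\iota$, and that gate does not annihilate the output port. Hence $\kfull=\infty$. Lemma~\ref{lem:run} gives $\Vjoint\ne\Vsep$.

If $\alpha\in\mathsf W$, then $P(z)=\alpha$ for some $z\in\N^n$. Starting with $v_0$, use the loops at $a$ to reach first component $\delta_z$. Cross the middle edge, undo the same word at $a'$, and exit. Lemmas~\ref{lem:run} and~\ref{lem:basic}(i) give $\kseq\le1$, and \eqref{eq:sandwich} gives equality.

Let $\alpha\notin\mathsf W$. For $\lambda\ne0$, every point of the orbit of $\lambda v_0$ has first component $\lambda\delta_z$ with $z\in\Z^n$. It fails the middle guard. These orbits are disjoint because $\psi$ is invariant. The second component shows that the free group acts freely on each. The root component therefore consists of Cayley trees, one at $a$ and one at $a'$ for each $\lambda$, each attached to the root by one edge. Lemma~\ref{lem:tree} completes the case $R=\infty$.

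For finite $R$, multiply the gate by $1-t_1/R$, where $t_1$ is the first gate coordinate. Then $\Sigma_{\rm full}$ is the line $t_1=R$, and $\kact$ is still one. Exact protocols with peak below $R^2$ are unchanged. For $\alpha\notin\mathsf W$, the upper bound in \eqref{eq:sandwich} gives $\kseq=R^2$.
\end{proof}

\begin{corollary}[Limits of computable bounds]\label{cor:bounds}
Fix a finite $R$ in Theorem~\ref{thm:planar}. An algorithm that returns a rational lower bound for $\kseq$ on every system of the sequence returns at most $\kact$ on infinitely many systems with $\kseq=\kfull$. An algorithm that always returns a rational upper bound returns at least $\kfull$ on infinitely many systems with $\kseq=\kact$.
\end{corollary}
\begin{proof}
Otherwise, comparing the output with $1$ in the first case, or with $R^2$ in the second, would decide $\mathsf W$ with finitely many exceptions.
\end{proof}

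\section{Three gate coordinates and toleranced execution}\label{sec:three}
Let $N_\tau(b,D)$ be the least number of stages in a protocol with tolerance $\tau$, peak at most $b$ and response $D$.

\subsection{Realization of a prescribed threshold}
We store each counter in the exponent of a coordinate. The reserve keeps the exponents nonnegative. No coordinate then becomes small compared with the response, and this makes the potential Lipschitz.

\begin{theorem}[Prescribed threshold and sharp stage count]\label{thm:three}
For every right-c.e.\ $\kappa>0$ there is a rational affine two-block gate system with $k=3$, scalar response and $\kseq=\kappa$, which has the following properties.
\begin{enumerate}[(i)]
\item If $b>\kappa$, then $N_\tau(b,D)\le N_0(b,D)<\infty$ for all sufficiently small $|D|$ and all $\tau\ge0$.
\item If $0<b<\kappa$, there is $C_b$ such that every $N$-stage protocol with tolerance $\tau\ge0$ and gate peak at most $b$ has response $|D|\le C_bN\tau$. For each sufficiently small $D\ne0$,
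\[
 \boxed{N_\tau(b,D)=\Theta(1/\tau)\qquad(\tau\downarrow0).}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The network.} Choose a rational $r>0$ with $r^2<\kappa$, put $\sigma_*=\sqrt{\kappa-r^2}$, and choose a rational $c$ with $\sigma_*<c<2\sigma_*$. The set
\[
 \calZ=\{(z_1,z_2)\in\N^2:\ 3^{z_1}2^{-z_2}>\sigma_*\}
\]
is computably enumerable, because its condition says that the rational $r^2+9^{z_1}4^{-z_2}$ exceeds $\kappa$. Since $\log3/\log2$ is irrational, the ratios $3^{z_1}2^{-z_2}$ are dense in $(0,\infty)$. Their infimum over $\calZ$ is $\sigma_*$.

Every computable function is computed by a deterministic counter machine \cite{minsky}. An instruction of such a machine either increments a counter, or branches on whether a counter is zero and decrements it in the nonzero branch. Take a machine with $n\ge3$ counters, initial state $q_0$ and halting state $q_{\rm h}$ that, started with counters $x\mathbf e_3$ for $x\in\N$, halts with $(z_1,z_2)$ equal to the $x$th term of an enumeration of $\calZ$.

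Put $L_1=3$ and $L_i=2$ for $i\ge2$. Let $X=\R^{1+n}$, with elements $v=(\lambda,h_1,\ldots,h_n)$, and let $\psi(v)=\lambda$. The counters $z$ are represented by $(1,L_1^{z_1},\ldots,L_n^{z_n})$. Let $\Lambda_i$ multiply $h_i$ by $L_i$ and fix the other coordinates. The vertices of the network are $\iota$, $\omega$, a loading vertex $q_{\rm ld}$ and the machine states. Each branch of each instruction gives an edge of the corresponding type below. We add an increment loop for counter $3$ at $q_{\rm ld}$, and the entry, start and exit edges.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Edge & Matrix & Guard & Condition on the counters\\
\midrule
Entry, $\iota\to q_{\rm ld}$ & $I$ & $h_i=\lambda$ for all $i$ & $z=0$\\
Start, $q_{\rm ld}\to q_0$ & $I$ & $h_i=\lambda$ for $i\ne3$ & $z_i=0$ for $i\ne3$\\
Increment counter $i$ & $\Lambda_i$ & $c\lambda=sL_ih_i$ & $z_i\ge0$\\
Decrement counter $i$ & $\Lambda_i^{-1}$ & $c\lambda=sh_i$ & $z_i\ge1$\\
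Counter $i$ is zero & $I$ & $h_i=\lambda$ & $z_i=0$\\
Exit, $q_{\rm h}\to\omega$ & $I$ & $h_1=sh_2$ & $3^{z_1}2^{-z_2}\le\sigma_*$\\
\bottomrule
\end{tabular}
\end{center}
The last column records what the guards enforce below the threshold, as shown later in the proof. A guard that depends on $s$ is a single row with a nonzero constant entry, so it has constant rank. Form the gate system of Section~\ref{sec:construction} with radius $r$.

\emph{Above the threshold.} Given $(z_1,z_2)\in\calZ$, enter with $(1,\ldots,1)$, load an index of this pair, and follow the machine. Every increment and decrement uses $0<s\le c/2<\sigma_*$. The exit uses $s=3^{z_1}2^{-z_2}$. By Lemma~\ref{lem:run} there are exact protocols with response one and gate peak below any given $b>\kappa$. Multiplying the writes by a small $D$ proves (i) and shows that $\kseq\le\kappa$.

\emph{Below the threshold.} Let $b<\kappa$. Choose $\sigma\in(0,\sigma_*)$ with $b<r^2+\sigma^2$, and choose $\eta\in(0,1/2]$ with
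\begin{equation}\label{eq:eta}
 \sigma\,\frac{1+\eta}{1-\eta}\le\sigma_* .
\end{equation}
We construct a $\sigma$-potential. For a machine state $q$, let $\calG_q$ be the set of $z\in\N^n$ such that the machine started at $(q,z)$ halts with its first two counters in $\calZ$. Put $\calG_{q_{\rm ld}}=\N\mathbf e_3$. For $z\in\Z^n$ and each nonterminal vertex $q$ define
\begin{equation}\label{eq:f}
 \err_z(v)=\max_i\big|L_i^{-z_i}h_i-\lambda\big|,\qquad
 f_q(v)=\sgn(\lambda)\Big[\,|\lambda|-\eta^{-1}\inf_{z\in\calG_q}\err_z(v)\Big]_+ ,
\end{equation}
with $f_q=0$ if $\calG_q$ is empty. For $z\in\N^n$ we have $L_i^{-z_i}\le1$, so $\err_z$ is $2$-Lipschitz in the maximum norm. The infimum has the same constant. The function $(\lambda,y)\mapsto\sgn(\lambda)[|\lambda|-y]_+$ is Lipschitz on $\R\times[0,\infty)$. Hence $f_q$ is globally Lipschitz, and $f_q(0)=0$. Set $f_\iota=\psi$ and $f_\omega=0$.

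Call $z\in\Z^n$ \emph{near} $v$ if $\err_z(v)<\eta|\lambda|$. Restricting the infimum in \eqref{eq:f} to points near $v$ does not change $f_q(v)$. Such a point satisfies
\begin{equation}\label{eq:near}
 (1-\eta)L_i^{z_i}<h_i/\lambda<(1+\eta)L_i^{z_i}\qquad(1\le i\le n).
\end{equation}
Suppose $v\in Q_e(\sigma)$ and $z$ is near $v$. Then $z$ satisfies the condition in the last column of the table. Indeed, $h_i=\lambda$ gives $2/3<L_i^{z_i}<2$, so $z_i=0$. The decrement guard gives
\[
 c\le\sigma(1+\eta)L_i^{z_i}\le\sigma_*L_i^{z_i}<cL_i^{z_i},
\]
so $z_i\ge1$. The increment guard gives $z_i+1\ge1$ in the same way. The exit guard gives $(1-\eta)3^{z_1}\le\sigma(1+\eta)2^{z_2}$, and \eqref{eq:eta} applies.

We now verify \eqref{eq:potential}. On the entry edge $\err_0(v)=0$, so $f_{q_{\rm ld}}(v)=\lambda=\psi(v)$. On the exit edge no point of $\calG_{q_{\rm h}}$ is near $v$, so $f_{q_{\rm h}}(v)=0$. Every other edge $e:q\to q'$ acts on counters by a translation $z\mapsto z'$ of $\Z^n$. It fixes $\lambda$ and satisfies $\err_{z'}(g_ev)=\err_z(v)$. It remains to see that
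\[
 z\in\calG_q\iff z'\in\calG_{q'}
\]
whenever $z$ satisfies the condition of $e$. That condition makes $z\in\N^n$ equivalent to $z'\in\N^n$, so assume both. For a machine edge, $(q',z')$ is the successor of $(q,z)$ and the two configurations have the same outcome. For the loading loop, both sides say that the counters other than the third vanish. For the start edge, $z=z'\in\N\mathbf e_3$ and both sides are true.

Theorem~\ref{thm:potential} now gives $|D|\le C_bN\tau$. Taking $\tau=0$ shows that $\kseq\ge b$ for every $b<\kappa$, so $\kseq=\kappa$. Finally, Lemma~\ref{lem:run} supplies $u\in\ker B$ with $Hu=1$. If $D^2\|u\|^2\le b$, Lemma~\ref{lem:basic}(ii) applied to $Du$ gives $N_\tau(b,D)=O(1/\tau)$.
\end{proof}

\subsection{Classification and growth of the stage count}
\begin{corollary}[Thresholds in every gate dimension]\label{cor:classification}
The finite thresholds of rational gate systems with $k$ gate coordinates are exactly the positive algebraic numbers with no smaller positive conjugate if $k=1$, the positive algebraic numbers if $k=2$, and the positive right-c.e.\ reals if $k\ge3$.
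\end{corollary}
\begin{proof}
The first two cases are Theorems~\ref{thm:one} and~\ref{thm:two}, with positivity from Lemma~\ref{lem:basic}. For $k\ge3$ combine Proposition~\ref{prop:ce} with Theorem~\ref{thm:three}. Adding coordinates on which the gate does not depend leaves the threshold unchanged.
\end{proof}

\begin{corollary}[Uncomputable threshold and undecidable rate]\label{cor:uncomputable}
Among rational affine two-block systems with $k=3$ the following occur.
\begin{enumerate}[(i)]
\item There is one system whose threshold is uncomputable. The least number of stages in its exact cooperative protocols with peak at most $\kseq+2^{-n}$ is finite for each $n$ and has no computable upper bound.
\item There is a computable sequence of systems indexed by $\alpha\ge1$ with the following behavior at the reserve $b=5/2$. For all sufficiently small $D\ne0$, $N_\tau(b,D)$ is bounded if $\alpha\in\mathsf W$ and is $\Theta(1/\tau)$ otherwise. Every threshold in the sequence is $2$ or $3$.
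\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:three} to $\kappa=2-\sum_{\alpha\in\mathsf W}4^{-\alpha}$. This number is right-c.e., and computing it would decide $\mathsf W$. A computable bound $N(n)$ would give $\kappa\le\kappa^{(N(n))}\le\kappa+2^{-n}$. Proposition~\ref{prop:ce} would then make $\kappa$ computable.

For (ii), put $\kappa_\alpha=2$ if $\alpha\in\mathsf W$ and $\kappa_\alpha=3$ otherwise. The rationals above $\kappa_\alpha$ can be enumerated uniformly in $\alpha$. The choices $r=1$ and $c=3/2$ are valid in both cases, so the construction in Theorem~\ref{thm:three} is effective in $\alpha$.
\end{proof}

\section{Synthesis}\label{sec:synthesis}
Activation and full collapse are conditions on a single gate value. With one gate coordinate a third such condition gives the exact threshold, and $m+3$ stages suffice at every larger reserve. With two coordinates a residual can be carried between singular gates. The threshold of a rational system remains algebraic when finite, but every algorithmic bound fails to improve on the corresponding side of \eqref{eq:sandwich} for some systems whose threshold lies at the opposite end. With three coordinates, positivity and computable approximation from above are the only restrictions on a finite threshold.

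In the three-coordinate examples the same number governs exact and toleranced execution. It separates reserves at which a small response takes boundedly many stages from reserves at which it takes order $1/\tau$. These are worst-case constructions with large blocks. They make no assertion about generic gates or about the Transformer controllers studied in \cite{wang}.

\begin{thebibliography}{99}\small
\bibitem{wang} Q.~Wang. Dynamics of protected state evolution. arXiv:2611.25541, 2026.
\bibitem{fijalkow} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto and J.~Worrell. On the decidability of reachability in linear time-invariant systems. arXiv:1802.06575, 2018.
\bibitem{krishna} S.~N.~Krishna, A.~Kumar, F.~Somenzi, B.~Touri and A.~Trivedi. The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151, 2017.
\bibitem{vendittelli} M.~Vendittelli, J.-P.~Laumond and B.~Mishra. Decidability in robot manipulation planning. arXiv:1811.03581, 2018.
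\bibitem{breuillard} E.~Breuillard and G.~Kocharyan. Undecidability of the stabilizer and zero-in-the-corner problems for matrix groups. arXiv:2403.14875, 2024.
\bibitem{carvalho} A.~Carvalho. The Post Correspondence Problem for free groups is undecidable. arXiv:2607.13951, 2026.
\bibitem{asarin} E.~Asarin and A.~Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{Proceedings of LICS}, 2001.
\bibitem{blanc} M.~Blanc and O.~Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723, 2023.
\bibitem{graca} D.~S.~Gra\c{c}a, M.~L.~Campagnolo and J.~Buescu. Robust simulations of Turing machines with analytic maps and flows. In \emph{Proceedings of CiE}, 2005.
\bibitem{bell} P.~Bell, V.~Halava, T.~Harju, J.~Karhum\"aki and I.~Potapov. Matrix equations and Hilbert's tenth problem. \emph{Internat. J. Algebra Comput.} 18 (2008), 1231--1241.
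\bibitem{henzinger} T.~A.~Henzinger, P.~W.~Kopke, A.~Puri and P.~Varaiya. What's decidable about hybrid automata? \emph{J. Comput. System Sci.} 57 (1998), 94--124.
\bibitem{lefaucheux} E.~Lefaucheux, J.~Ouaknine, D.~Purser and M.~Sharifi. Model checking linear dynamical systems under floating-point rounding. arXiv:2211.04301, 2022.
\bibitem{post} E.~L.~Post. Recursive unsolvability of a problem of Thue. \emph{J. Symbolic Logic} 12 (1947), 1--11.
\bibitem{bpr} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, second edition. Springer, 2006.
\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{davis} M.~Davis. Hilbert's tenth problem is unsolvable. \emph{Amer. Math. Monthly} 80 (1973), 233--269.
\bibitem{minsky} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\end{thebibliography}
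\end{document}
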